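\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bt}{\bm{\theta}}
\newcommand{\bbt}{\bar{\bm{\theta}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ES}{\mathbb{E}_{\mathcal{S}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lq}[1]{\left\lVert #1\right\rVert_{L^q}}
\newcommand{\kf}{\mathrm{k}_f}
\newcommand{\FGPR}{\texttt{FGPR}}
\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{Federated Gaussian Process Revisited:\\
A Short Proof of Convergence by Rounding the Spectrum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the convergence theorem of Yue and Al Kontar for federated Gaussian process ($\mathcal{GP}$) regression, or \FGPR. We round each eigenvalue of the smoother matrix to $0$ or $1$. This turns the $\mathcal{GP}$ gradient, for all parameter values at once, into the gradients of two separate problems of estimating a variance from i.i.d.\ Gaussian data. Convergence then follows from Jensen's inequality and a telescoping sum. The resulting bound is stronger than the original: the statistical error is squared, the number of local steps disappears, and the failure probability does not grow with time. The same lemmas cover partial participation, polynomial eigendecay and heterogeneous devices.
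\end{abstract}

\section{Introduction}

Federated learning lets many devices fit a single model while their data stay where they were collected. Its standard algorithm, \texttt{FedAvg} \citep{mcmahan}, alternates a few local steps of stochastic gradient descent (SGD) with an average taken by a server. The usual theory \citep{stich,li} treats losses that are sums over data points, for which a mini-batch gives an unbiased gradient.

A Gaussian process ($\mathcal{GP}$) log-likelihood is not such a sum, and its mini-batch gradients are biased. \citet{yue} nevertheless showed that \texttt{FedAvg} applied to this loss, an algorithm they call \FGPR, recovers the signal and noise variances. Their main result, Theorem 1, bounds the squared error after $T$ steps by $\mathcal{O}(1/T)$ plus a statistical error that vanishes as the batch size $M$ grows. Their Theorems 2--4 treat partial participation, Mat\'ern kernels and heterogeneous devices.

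The only proof known to us is the original one, and much of its work is imported. From \citet{chen20,chen22} it takes a uniform concentration inequality, proved by truncation and covering, and estimates for three spectral sums, which rest on a theorem of \citet{braun}. It then derives a relaxed convexity property for a coupled $2\times2$ system, bounds how far the devices drift apart, solves a recursion by induction and takes a union bound over time.

We replace this chain with one observation. If $\lambda_j$ are the eigenvalues of the kernel matrix $\bm K$, the gradient is a sum of Lipschitz functions of $w_j=\lambda_j/(1+\lambda_j)$, the eigenvalues of the smoother matrix $\bm K(\bm K+\bm I)^{-1}$. Nearly all the $w_j$ are close to $0$ or $1$. Once they are rounded, the two parameters decouple, and the only randomness left is a pair of $\chi^2$ variables that do not depend on the parameters.

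\subsection{Summary of Contributions \& Findings}

\begin{itemize}
\item \textbf{A simpler proof:} We prove the main theorem from the Mercer expansion, monotonicity of eigenvalues and elementary moment inequalities. There is no covering argument, cross-term estimate, drift bound or union bound, and no lemma is quoted from the papers above.
\item \textbf{A stronger conclusion:} The statistical errors $(\log M)^{\epsilon-1/2}$ and $M^{\epsilon-1/2}$ are replaced by their squares. The bound does not depend on the number of local steps, and the failure probability loses its factor $T$.
\item \textbf{The companion theorems:} The same proof covers partial participation and polynomial eigendecay. A short additional argument gives the gradient bounds, including the heterogeneous case.
\end{itemize}

Sec.~\ref{sec:alg} recalls the algorithm and derives the identity behind the proof. Sec.~\ref{sec:theory} states the results, Sec.~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:con} concludes. Complete proofs are in the Appendix.

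\section{The \FGPR\ Algorithm}\label{sec:alg}

We use the parametrization, normalization and learning rate schedule with which \citet{yue} carry out their proofs. Throughout, $|\cdot|$ is the Euclidean norm and $\Lq{Y}=(\Ex|Y|^q)^{1/q}$.

\subsection{Background}

Device $k\in[K]=\{1,\dots,K\}$ holds $N_k$ inputs drawn i.i.d.\ from a probability measure $\mu_k$. For $\xi\subseteq[N_k]$, let $\bm K_\xi$ be the matrix of a known kernel $\kf$ on the inputs indexed by $\xi$. For a signal variance $\theta_1$ and a noise variance $\theta_2$, put $\bt=(\theta_1,\theta_2)$ and $\bm\Sigma_\xi(\bt)=\theta_1\bm K_\xi+\theta_2\bm I$. Given the inputs, the outputs satisfy $\bm y_\xi\sim\mathcal N(\bm0,\bm\Sigma_\xi(\bt_k^*))$, where $\bt_k^*=(\theta_{1k}^*,\theta_{2k}^*)$ is the true parameter of the device. Up to a constant, their negative log-likelihood is
\[
\ell_k(\bt;\xi)=\tfrac12\left[\bm y_\xi^\intercal\bm\Sigma_\xi(\bt)^{-1}\bm y_\xi+\log\det\bm\Sigma_\xi(\bt)\right].
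\]
With weights $p_k=N_k/\sum_lN_l$, the global loss is $L(\bt)=\sum_kp_k\,\ell_k(\bt;[N_k])/N_k$.

\subsection{The \FGPR\ Framework}

All devices start from a common point. At step $t=0,1,\dots$, device $k$ selects a subset $\xi_k^{(t)}\subseteq[N_k]$ of size $M_k\ge2$, independently of the data. It computes $\bm v_k^{(t+1)}=\bt_k^{(t)}-\eta^{(t)}g_k(\bt_k^{(t)};\xi_k^{(t)})$, where, for constants $\tau,\beta>0$,
\[
g_k(\bt;\xi)=\left(\frac{\partial_1\ell_k(\bt;\xi)}{\tau\log M_k},\ \frac{\partial_2\ell_k(\bt;\xi)}{M_k}\right),
\qquad \eta^{(t)}=\frac{\beta}{\max\{t,1\}}.
\]
The server aggregates after every $E$ steps:
\[
\bt_k^{(t+1)}=\sum_l\pi_l\bm v_l^{(t+1)}\ \text{ if $E$ divides $t+1$},
\qquad \bt_k^{(t+1)}=\bm v_k^{(t+1)}\ \text{ otherwise}.
\]
Under \emph{synchronous} updating, $\pi_l=p_l$. Under \emph{asynchronous} updating, the server makes a fixed number of fresh independent draws from $(p_l)$ in each round, and $\pi_l$ is the fraction of draws equal to $l$. Devices with $\pi_l=0$ need not run in that round, but their iterates are still defined. In both cases $\Ex\pi_l=p_l$.

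We write $\bbt^{(t)}=\sum_kp_k\bt_k^{(t)}$. The symbol $\ES$ denotes expectation over the server's draws, with the data and batches held fixed. Under synchronous updating it can be deleted.

\subsection{Why Does Rounding Work?}\label{sec:why}

Fix a device $k$ and a set $\xi$ of $M$ indices. Let $\lambda_1\ge\dots\ge\lambda_M\ge0$ be the eigenvalues of $\bm K_\xi$. In an orthonormal eigenbasis, write the coordinates of $\bm y_\xi$ as $(\theta_{1k}^*\lambda_j+\theta_{2k}^*)^{1/2}z_j$. Given the inputs, the $z_j$ are i.i.d.\ $\mathcal N(0,1)$, so they are independent of the inputs. Put
\[
w_j=\frac{\lambda_j}{1+\lambda_j},\qquad \nu_w(\bt)=w\theta_1+(1-w)\theta_2 .
\]
Since $\theta_1\lambda_j+\theta_2=(1+\lambda_j)\nu_{w_j}(\bt)$, the loss equals $\frac12\sum_j[\log\nu_{w_j}(\bt)+z_j^2\nu_{w_j}(\bt_k^*)/\nu_{w_j}(\bt)]$ plus a term free of $\bt$. Therefore
\begin{equation}\label{eq:grad}
\nabla\ell_k(\bt;\xi)=\sum_{j=1}^M\psi_{\bt}(w_j,z_j),
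\qquad
\psi_{\bt}(w,z)=\frac{\nu_w(\bt)-z^2\nu_w(\bt_k^*)}{2\nu_w(\bt)^2}\,(w,\,1-w).
\end{equation}
With $h_{ik}(x)=(x-\theta_{ik}^*)/(2x^2)$, the values at the two endpoints are
\begin{equation}\label{eq:ends}
\psi_{\bt}(1,z)=\Big(h_{1k}(\theta_1)-\frac{\theta_{1k}^*}{2\theta_1^2}(z^2-1),\ 0\Big),
\qquad
\psi_{\bt}(0,z)=\Big(0,\ h_{2k}(\theta_2)-\frac{\theta_{2k}^*}{2\theta_2^2}(z^2-1)\Big).
\end{equation}
Thus a direction with $w=1$ is one observation of the signal variance, and a direction with $w=0$ is one observation of the noise variance. On average, each pulls its own parameter toward the truth and leaves the other alone.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}\label{a:box}
The true parameters $\bt_k^*$ and the iterates $\bt_k^{(t)}$, $t\le T$, lie in $\bm\Theta=[\theta_{\min},\theta_{\max}]^2$, where $\theta_{\min}>0$.
\end{assumption}

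\begin{assumption}\label{a:G}
For all $k$ and $t<T$, we have $|g_k(\bt_k^{(t)};\xi_k^{(t)})|\le G$.
\end{assumption}

\begin{assumption}\label{a:ker}
The kernel satisfies $\kf(x,x)\le1$. On each device it has a Mercer expansion $\kf(x,x')=\sum_{j\ge1}\lambda_j^*\phi_j(x)\phi_j(x')$, with $(\phi_j)$ orthonormal in $L^2(\mu_k)$. For constants $C_k>0$, either
\[
\text{(a)}\ \ \lambda_j^*=C_ke^{-b_kj}\ \text{ with } b_k>0,
\qquad\text{or}\qquad
\text{(b)}\ \ \lambda_j^*=C_kj^{-2b_k}\ \text{ with } b_k\ge1 .
\]
\end{assumption}

These are the hypotheses of \citet{yue}, where the bounded Mercer kernel enters through Lemma 1. Cases (a) and (b) are their RBF and Mat\'ern cases, except that in (b) they require $b_k>(\sqrt{21}+3)/4$.

\begin{remark}
Gaussian outputs are unbounded, so Assumptions \ref{a:box}--\ref{a:G} are conditions on a run of the algorithm. We never condition on them. Each result below provides an event of the stated probability on which they imply the bound. Under asynchronous updating, they are required for every outcome of the server's draws.
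\end{remark}

The letter $C$ denotes constants that depend only on $\theta_{\min},\theta_{\max},\tau,\beta$ and the kernel constants $b_k,C_k$. In particular, they do not depend on $T,E,G,M_k,N_k,p_k$ or the confidence level $q$. We write
\[
\omega_q(n)=\sqrt{q/n}+q/n .
\]

\subsection{Homogeneous Setting}

\begin{theorem}\label{thm:main}
Suppose that $\bt_k^*=\bt^*$ for all $k$ and that Assumptions \ref{a:box}--\ref{a:ker} hold. Let $T\ge1$ and $q\ge1$. Under either updating scheme, each of the following holds with probability at least $1-e^{-q}$.

(1) Under Assumption \ref{a:ker}(a), if $\beta\ge4\theta_{\max}^2\max\{1,\tau\max_kb_k\}$, then
\[
\ES\big|\bbt^{(T)}-\bt^*\big|^2\le\frac{4\beta^2G^2}{T+1}+C\sum_{k}p_k\,\omega_q(\log M_k)^2 .
\]

(2) Under Assumption \ref{a:ker}(a) or \ref{a:ker}(b), if $\beta\ge4\theta_{\max}^2$, then
\[
\ES\big|\bar\theta_2^{(T)}-\theta_2^*\big|^2\le\frac{4\beta^2G^2}{T+1}+C\sum_{k}p_k\,\omega_q(M_k)^2 .
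\]
\end{theorem}

Choosing $q$ and weakening the bounds gives the original form of the theorem.

\begin{corollary}\label{cor}
Fix constants $\epsilon_k\in(0,\frac12)$. In case (1), with probability at least $\min_k(1-\exp\{-(\log M_k)^{2\epsilon_k}\})$,
\[
\ES\big|\bbt^{(T)}-\bt^*\big|^2\le\frac{2\beta^2(8(E-1)^2+2)G^2}{T+1}+\mathcal O\Big(\sum_kp_k(\log M_k)^{\epsilon_k-\frac12}\Big).
\]
In case (2), with probability at least
\begin{equation}\label{eq:prob}
\min_k\Big(1-\big(\log (M_k^{\epsilon_k-\frac12})\big)^4\exp\{-M_k^{2\epsilon_k}\}\Big),
\end{equation}
\[
\ES\big|\bar\theta_2^{(T)}-\theta_2^*\big|^2\le\frac{2\beta^2(8(E-1)^2+2)G^2}{T+1}+\mathcal O\Big(\sum_kp_kM_k^{\epsilon_k-\frac12}\Big).
\]
The implied constants depend only on $C$ and $\max_k\epsilon_k$. Inside both $\mathcal O$ terms, the exponent $\epsilon_k-\frac12$ can be replaced by $2\epsilon_k-1$.
\end{corollary}

\begin{remark}
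Under synchronous updating and Assumption \ref{a:ker}(a), this implies Theorem 1 of \citet{yue} with $\beta_1=\beta$ and $C_{\bt}=c_{\bt}=1$. Their statement allows a further factor $T$ in the failure probabilities and a further error $\mathcal O(\max_k\log M_k/M_k)$. The choice of learning rate in its proof forces $\beta\ge\theta_{\max}^2\max\{6,48\tau\max_kb_k\}$, so every rate used there is covered. That proof also needs $\tau$ to be large, whereas any $\tau>0$ works here. The asynchronous case implies their Theorem 2, and Assumption \ref{a:ker}(b) gives the parameter bounds of their Theorem 3.
\end{remark}

\begin{remark}
The main text of \citet{yue} writes the covariance as $\theta_1^2\bm K_\xi+\theta_2^2\bm I$. Theorem \ref{thm:main} also holds in that parametrization. By the chain rule, the gradient errors are multiplied by at most $2\theta_{\max}$, and $h_{ik}(x)$ becomes $(x-\theta_i^*)(x+\theta_i^*)/x^3$. The proof uses only that the coefficient of $x-\theta_i^*$ is at least $1/(2\theta_{\max}^2)$, which remains true.
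\end{remark}

\subsection{Heterogeneous Setting}

We now let the $\bt_k^*$ differ and bound the gradient of the global loss.

\begin{theorem}\label{thm:grad}
Suppose that Assumptions \ref{a:box}--\ref{a:ker} hold and $\beta\ge4\theta_{\max}^2$. Let $T\ge1$ and $q\ge1$. Under either updating scheme, with probability at least $1-e^{-q}$,
\[
\ES\big|\nabla L(\bbt^{(T)})\big|^2\le\frac{AG^2}{4\theta_{\min}^4(T+1)}+C\sum_kp_k\big(\omega_q(M_k)+\omega_q(M_k)^2\big).
\]
Here $A=4\beta^2$ in the homogeneous setting. In general $A=A_0E^2$, where $A_0$ depends only on $\beta,\theta_{\min},\theta_{\max}$. In particular, with probability at least \eqref{eq:prob}, the bound holds with last term $\mathcal O(\sum_kp_kM_k^{\epsilon_k-1/2})$.
\end{theorem}

\begin{remark}
The homogeneous case gives the gradient bounds in Theorem 3 of \citet{yue}. Since $E^2\le8(E-1)^2+2$, the general case gives their Theorem 4, with its unspecified constant $\beta_1$ equal to $\sqrt{A_0/2}$. This is the one statement in which our $\beta_1$ is not the learning rate constant $\beta$. Their argument bounds each local gradient separately, but these cannot all be small when the noise variances differ. We compare $\bar\theta_2^{(T)}$ with $\sum_kp_k\theta_{2k}^*$ instead.
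\end{remark}

\section{Related Work}\label{sec:related}

The algorithm and the theorems reproved here are due to \citet{yue}, who build on the centralized analysis of \citet{chen20,chen22}. From these papers we keep the scaling of the gradient, the use of the eigenbasis, and the idea that a bound uniform in $\bt$ handles the reuse of data across steps. The rounding step, which makes that uniformity automatic, is to our knowledge new in this problem.

Our other tools have precedents. Truncating the Mercer expansion and examining the Gram matrix of the leading eigenfunctions is the method of \citet{braun}; we need only a second-moment version of it. Tail sums of empirical and population eigenvalues were compared by \citet{shawe}. The $\chi^2$ estimates are standard \citep{laurent}, and the weighted telescoping sum is that of \citet{lacoste}. \citet{qin} use a minimizer shared by all devices to turn local progress directly into global progress, as we do in Theorem \ref{thm:main}. The drift estimate in Theorem \ref{thm:grad} follows \citet{stich} and \citet{li}.

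A separate literature studies the exact maximum likelihood estimator on a fixed domain. \citet{tang} treat the noise variance for Mat\'ern kernels. \citet{qaqish} obtain sharp rates for the RBF kernel, including its length parameter. They also reduce to independent Gaussians, by way of Taylor coefficients. These results concern the maximizer itself and not mini-batch or federated iterates.

\section{Conclusion}\label{sec:con}

Under exponential eigendecay, a batch of $M$ correlated outputs behaves like about $(\log M)/b_k$ independent observations of the signal variance and about $M$ of the noise variance. Making this precise gives a short proof that \FGPR\ converges, with sharper bounds. As in the original theorem, the length parameter is fixed. It changes the eigenvectors of the kernel matrix, so our argument does not address it.

\appendix
\section*{Appendix}

\section{Important Lemmas}

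The four lemmas below are proved in Sec.~\ref{app:lemmas}. Throughout, $q\ge1$. Lemmas \ref{lem:round} and \ref{lem:grad} concern one device $k$ and one fixed set $\xi$ of size $M\ge2$, in the notation of Sec.~\ref{sec:why}.

\begin{lemma}[Moments]\label{lem:mom}
If $Y\ge0$, $s>0$ and $\log\Ex e^{sY}\le a$, then $\Lq{Y}\le(a+q)/s$. If the $z_j$ are i.i.d.\ $\mathcal N(0,1)$ and $(d_j)\in[0,1]^m$ is independent of them, then
\[
\Big\|\sum_{j\le m}(z_j^2-1)\Big\|_{L^q}\le8(\sqrt{mq}+q),
\qquad
\Big\|\sum_{j\le m}d_j(1+z_j^2)\Big\|_{L^q}\le4\Big\|\sum_{j\le m}d_j\Big\|_{L^q}+4q .
\]
\end{lemma}

\begin{lemma}[Cost of rounding]\label{lem:round}
For $0\le r\le M$, let $W_r=\sum_{j\le r}(1-w_j)+\sum_{j>r}w_j$.

(i) Under Assumption \ref{a:ker}(a) or \ref{a:ker}(b), $\Lq{W_0}\le C(\sqrt M+q)$.

(ii) Under Assumption \ref{a:ker}(a), there is a nonrandom $r\le M$ with $|r-(\log M)/b_k|\le C$ and $\Lq{W_r}\le C(\log(1+r)+q)$.
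\end{lemma}

\begin{lemma}[The gradient decouples]\label{lem:grad}
Let $\bt_k^*\in\bm\Theta$. Under Assumption \ref{a:ker}(a) or \ref{a:ker}(b),
\begin{equation}\label{eq:noise}
\Big\|\sup_{\bt\in\bm\Theta}\Big|\frac{\nabla\ell_k(\bt;\xi)}{M}-\big(0,h_{2k}(\theta_2)\big)\Big|\Big\|_{L^q}\le C\omega_q(M).
\end{equation}
Under Assumption \ref{a:ker}(a), also
\begin{equation}\label{eq:signal}
\Big\|\sup_{\bt\in\bm\Theta}\Big|\frac{\partial_1\ell_k(\bt;\xi)}{\log M}-\frac{h_{1k}(\theta_1)}{b_k}\Big|\Big\|_{L^q}\le C\omega_q(\log M).
\end{equation}
\end{lemma}

\begin{lemma}[One step]\label{lem:step}
If $|g|\le G$ and $\langle\Delta,g\rangle\ge\frac2\beta|\Delta|^2-R|\Delta|$, then for all $t\ge0$,
\[
|\Delta-\eta^{(t)}g|^2\le\frac{t|\Delta|^2+2\beta^2R^2}{t+2}+(\eta^{(t)}G)^2 .
\]
\end{lemma}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{thm:main}}

We prove both cases together. In case (1), let $n_k=\log M_k$. In case (2), let $n_k=M_k$ and take vector norms and inner products in the second coordinate only. Define
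\[
R_{k,t}=\sup_{\bt\in\bm\Theta}\Big|g_k(\bt;\xi_k^{(t)})-\Big(\frac{h_{1k}(\theta_1)}{\tau b_k},h_{2k}(\theta_2)\Big)\Big|,
\qquad U_t=\sum_kp_kR_{k,t}^2,
\qquad Z=\frac1T\sum_{t<T}U_t .
\]
These variables do not depend on the server's draws. Each batch is selected independently of the data, so Lemma \ref{lem:grad} applies conditionally on it. Using that lemma with $2q$ in place of $q$, and then Minkowski's inequality, we get
\begin{equation}\label{eq:Z}
\Lq{Z}\le C\sum_kp_k\,\omega_q(n_k)^2 .
\end{equation}
No independence between steps or devices is needed for this.

By the condition on $\beta$, the coefficient $1/(2\theta_2^2)$ is at least $2/\beta$ on $\bm\Theta$. In case (1), so is $1/(2\tau b_k\theta_1^2)$. Hence Lemma \ref{lem:step} applies to every local step, with $\Delta=\bt_k^{(t)}-\bt^*$, $g=g_k(\bt_k^{(t)};\xi_k^{(t)})$ and $R=R_{k,t}$. Let
\[
V_t=\ES\sum_kp_k\big|\bt_k^{(t)}-\bt^*\big|^2 .
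\]
Aggregation cannot increase this quantity: $|\sum_k\pi_k\bm v_k-\bt^*|^2\le\sum_k\pi_k|\bm v_k-\bt^*|^2$ by Jensen's inequality, and $\pi$ has mean $p$ and is independent of the $\bm v_k$ being averaged. Therefore, at every step,
\begin{equation}\label{eq:rec}
V_{t+1}\le\frac{tV_t+2\beta^2U_t}{t+2}+(\eta^{(t)}G)^2 .
\end{equation}
Multiply by $(t+1)(t+2)$ and sum over $0\le t<T$. The terms $t(t+1)V_t$ telescope. The numbers $(t+1)(t+2)(\eta^{(t)}/\beta)^2$ are $2$, $6$, and then at most $3$, so their sum is at most $4T$. Dividing by $T(T+1)$ and using Jensen's inequality once more,
\begin{equation}\label{eq:path}
\ES\big|\bbt^{(T)}-\bt^*\big|^2\le V_T\le\frac{4\beta^2G^2}{T+1}+2\beta^2Z .
\end{equation}
By Markov's inequality, $Z\le e\Lq{Z}$ with probability at least $1-e^{-q}$. Now apply \eqref{eq:Z}. \qed

\subsection{Proof of Corollary \ref{cor}}

Define $a\ge1$ by $e^{-a}=\min_k((\frac12-\epsilon_k)\log2)^4$, and take $q=a+\min_kn_k^{2\epsilon_k}$. Then $e^{-q}=e^{-a}\max_k\exp\{-n_k^{2\epsilon_k}\}$, which is at most the stated failure probability because $M_k\ge2$. Since $n_k\ge\frac12$, we have $q\le(2a+1)n_k^{2\epsilon_k}$ and $n_k^{\epsilon_k-1/2}\le2$ for every $k$. Hence
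\[
\omega_q(n_k)=\mathcal O\big(n_k^{\epsilon_k-1/2}\big),
\qquad
\omega_q(n_k)^2=\mathcal O\big(n_k^{2\epsilon_k-1}\big)=\mathcal O\big(n_k^{\epsilon_k-1/2}\big).
\]
Finally, $4\le2(8(E-1)^2+2)$. \qed

\subsection{Proof of Theorem \ref{thm:grad}}

Keep $R_{k,t}$, $U_t$ and $Z$ from case (2) above; the bound \eqref{eq:Z} did not use homogeneity. Put $\theta_2^\circ=\sum_kp_k\theta_{2k}^*$, so that
\begin{equation}\label{eq:avg}
\sum_kp_kh_{2k}(x)=\frac{x-\theta_2^\circ}{2x^2}.
\end{equation}

\paragraph{Part I: The noise parameter.} Let $V_t'=\ES(\bar\theta_2^{(t)}-\theta_2^\circ)^2$. We claim that
\begin{equation}\label{eq:het}
V_T'\le\frac{AG^2}{T+1}+CZ .
\end{equation}
In the homogeneous setting this is \eqref{eq:path}. For the general case, constants in this part depend only on $\beta,\theta_{\min},\theta_{\max}$.

Consider a round $t_0\le t<t_1$, where $E$ divides $t_0$ and $t_1=\min\{t_0+E,T\}$. Let $\delta=G\sum_{t_0\le t<t_1}\eta^{(t)}$. All local iterates of the round, and all their averages, lie within $\delta$ of the common starting point $\bbt^{(t_0)}$. The $h_{2k}$ are $C$-Lipschitz on $[\theta_{\min},\theta_{\max}]$. So the number $g=\sum_kp_k[g_k(\bt_k^{(t)};\xi_k^{(t)})]_2$ differs from the value of \eqref{eq:avg} at $x=\bar\theta_2^{(t)}$ by at most $R=\sqrt{U_t}+C\delta$.

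Apply Lemma \ref{lem:step} with $\Delta=\bar\theta_2^{(t)}-\theta_2^\circ$. At an aggregation step, given the earlier draws, $\bar\theta_2^{(t+1)}$ has mean $\bar\theta_2^{(t)}-\eta^{(t)}g$ and variance at most $\delta^2$. At other steps it equals this mean. Thus
\[
V_{t+1}'\le\frac{tV_t'+CU_t+C\delta^2}{t+2}+(\eta^{(t)}G)^2+\delta^2\,\mathbf 1\{t+1=t_1\}.
\]
Telescope as in \eqref{eq:rec}. The terms of this round that contain $\delta$ contribute at most $Ct_1^2\delta^2$. By the Cauchy--Schwarz inequality,
\[
t_1^2\delta^2\le G^2(t_1-t_0)\sum_{t_0\le t<t_1}(t_1\eta^{(t)})^2\le4\beta^2E^2G^2(t_1-t_0).
\]
For the last inequality, use $t_1\le E$ and $\sum_{t\ge0}(\eta^{(t)})^2\le3\beta^2$ in the first round. In later rounds $t_1\le2t_0$, so $t_1\eta^{(t)}\le2\beta$. All rounds together contribute at most $CE^2G^2T$, and division by $T(T+1)$ gives \eqref{eq:het}.

\paragraph{Part II: The gradient.} Let $Q_k$ be the supremum in \eqref{eq:noise} for $\xi=[N_k]$. Then $\Lq{Q_k}\le C\omega_q(N_k)\le C\omega_q(M_k)$ for all $q\ge1$. By \eqref{eq:avg}, $|\nabla L(\bt)|\le|\theta_2-\theta_2^\circ|/(2\theta_{\min}^2)+\sum_kp_kQ_k$ on $\bm\Theta$. Square this, bound $|\theta_2-\theta_2^\circ|$ by $\theta_{\max}$ in the cross term, and use \eqref{eq:het}:
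\[
\ES\big|\nabla L(\bbt^{(T)})\big|^2\le\frac{AG^2}{4\theta_{\min}^4(T+1)}+C\Big[Z+\sum_kp_k(Q_k+Q_k^2)\Big].
\]
The bracket has $L^q$ norm at most $C\sum_kp_k(\omega_q(M_k)+\omega_q(M_k)^2)$, and Markov's inequality gives the bound. For the last assertion, choose $q$ as in the proof of Corollary \ref{cor}. \qed

\section{Proof of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:mom}}

Since $x_+^q\le q^qe^x$ for all real $x$, we have $\Lq{(sY-a)_+}\le q$. The first claim follows from $sY\le a+(sY-a)_+$. Next, for $|s|\le\frac14$,
\[
\log\Ex e^{s(z_j^2-1)}=-s-\tfrac12\log(1-2s)\le2s^2 .
\]
For $Y=|\sum_j(z_j^2-1)|$, take $s=\frac14\sqrt{q/(m+q)}$. Then $\log\Ex e^{sY}\le\log2+2ms^2\le q$, so $\Lq{Y}\le8\sqrt{q(m+q)}$.

For $Y=\sum_jd_j(1+z_j^2)$, condition on $(d_j)$ and take $s=\frac14$. The conditional value of $\log\Ex e^{sY}$ is at most $\sum_j(d_j/2+d_j^2/8)\le\sum_jd_j$. So the conditional $L^q$ norm of $Y$ is at most $4\sum_jd_j+4q$. Now take the $L^q$ norm over $(d_j)$. \qed

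\subsection{Proof of Lemma \ref{lem:round}}

Let $x_1,\dots,x_M$ be the inputs. For $0\le m\le M$, let $\bm K_{\le m}$ be the matrix formed from the first $m$ terms of the Mercer expansion. It has rank at most $m$, and $\bm0\preceq\bm K_{\le m}\preceq\bm K_\xi$.

\paragraph{Part I: Small eigenvalues.} By monotonicity of eigenvalues, $\sum_{j\le m}\lambda_j\ge\Tr\bm K_{\le m}$. Hence
\[
\sum_{j>m}w_j\le\sum_{j>m}\lambda_j\le\Tr(\bm K_\xi-\bm K_{\le m})=\sum_{i=1}^MY_i,
\qquad Y_i=\sum_{j>m}\lambda_j^*\phi_j(x_i)^2 .
\]
The $Y_i$ are i.i.d., lie in $[0,1]$ and have mean $\sum_{j>m}\lambda_j^*$. As $e^y\le1+2y$ on $[0,1]$, Lemma \ref{lem:mom} with $s=1$ gives
\begin{equation}\label{eq:tail}
\Big\|\sum_{j>m}w_j\Big\|_{L^q}\le2M\sum_{j>m}\lambda_j^*+q .
\end{equation}
Under either decay condition, $\sum_{j>m}\lambda_j^*\le C/m$ for $m\ge1$. Since $W_0\le m+\sum_{j>m}w_j$, the choice $m=\lceil\sqrt M\rceil$ proves (i).

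For (ii), write $b=b_k$ and take
\[
r=\#\{j:M\lambda_j^*\ge1\}=\max\{0,\lfloor\log(C_kM)/b\rfloor\}.
\]
Then $|r-(\log M)/b|\le C$, and $r\le M$ because $\sum_j\lambda_j^*\le1$. Also $M\sum_{j>r}\lambda_j^*\le1/(1-e^{-b})$. By \eqref{eq:tail}, it remains only to bound $H=\sum_{j\le r}(1-w_j)$.

\paragraph{Part II: Large eigenvalues.} Fix an integer $0\le u<r$ and put $m=r-u$, so that $M\lambda_m^*\ge e^{bu}$. Let $\bm\phi=(\phi_1,\dots,\phi_m)^\intercal$, and let $\bm\Phi$ be the $M\times m$ matrix with rows $\bm\phi(x_i)^\intercal$. We have $\Ex\bm\phi\bm\phi^\intercal=\bm I$ and $\lambda_m^*|\bm\phi(x)|^2\le\kf(x,x)\le1$. The rows are independent, so in the Frobenius norm
\[
\Ex\big\|M^{-1}\bm\Phi^\intercal\bm\Phi-\bm I\big\|_F^2\le\frac{\Ex|\bm\phi|^4}{M}\le\frac{m}{M\lambda_m^*}\le re^{-bu}.
\]
By Markov's inequality, $\bm\Phi^\intercal\bm\Phi\succeq\frac M2\bm I$ outside an event of probability at most $4re^{-bu}$. When this holds, $\bm K_\xi\succeq\lambda_m^*\bm\Phi\bm\Phi^\intercal$ gives $\lambda_m\ge M\lambda_m^*/2\ge e^{bu}/2$. Since $1-w_j=1/(1+\lambda_j)$, we then have $H\le u+2re^{-bu}$. Consequently
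\[
\Prob(H>u+1)\le4re^{-bu}\qquad\text{for every integer }u\ge0,
\]
the cases $4re^{-bu}\ge1$ and $u\ge r$ being trivial. It follows that
\[
\Ex e^{bH/2}\le e^{b/2}+\sum_{u\ge0}e^{b(u+2)/2}\,4re^{-bu}\le C(1+r),
\]
and Lemma \ref{lem:mom} gives $\Lq{H}\le C(\log(1+r)+q)$. \qed

\subsection{Proof of Lemma \ref{lem:grad}}

For $w\in[0,1]$ and $\bt\in\bm\Theta$, both $\nu_w(\bt)$ and $\nu_w(\bt_k^*)$ are affine in $w$ and lie in $[\theta_{\min},\theta_{\max}]$. Hence $|\partial_w\psi_{\bt}(w,z)|\le C(1+z^2)$. In \eqref{eq:grad}, round $w_1,\dots,w_r$ to $1$ and the other $w_j$ to $0$. With $d_j=|w_j-\mathbf 1\{j\le r\}|$,
\begin{equation}\label{eq:round}
\sup_{\bt\in\bm\Theta}\Big|\nabla\ell_k(\bt;\xi)-\sum_{j\le r}\psi_{\bt}(1,z_j)-\sum_{j>r}\psi_{\bt}(0,z_j)\Big|\le C\sum_jd_j(1+z_j^2).
\end{equation}
The $d_j$ depend only on the inputs and sum to $W_r$. By Lemma \ref{lem:mom}, the right side has $L^q$ norm at most $C(\Lq{W_r}+q)$.

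For \eqref{eq:noise}, take $r=0$. By \eqref{eq:ends}, the rounded sum differs from $(0,Mh_{2k}(\theta_2))$ by at most $C|\sum_{j\le M}(z_j^2-1)|$, for all $\bt\in\bm\Theta$. By Lemmas \ref{lem:mom} and \ref{lem:round}(i), this error and that of \eqref{eq:round} have $L^q$ norm at most $C(\sqrt{Mq}+q)$. Divide by $M$.

For \eqref{eq:signal}, take $r$ from Lemma \ref{lem:round}(ii). By \eqref{eq:ends}, the first coordinate of the rounded sum differs from $rh_{1k}(\theta_1)$ by at most $C|\sum_{j\le r}(z_j^2-1)|$. Since $\log(1+r)\le\sqrt r$, this error and that of \eqref{eq:round} have $L^q$ norm at most $C(\sqrt{rq}+q)\le C(\sqrt{q\log M}+q)$. Replacing $r$ by $(\log M)/b_k$ in $rh_{1k}(\theta_1)$ costs at most $C$. Divide by $\log M$. \qed

\subsection{Proof of Lemma \ref{lem:step}}

Write $\eta=\eta^{(t)}$. Expand the square and use $2R|\Delta|\le\frac2\beta|\Delta|^2+\frac\beta2R^2$ to get
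\[
|\Delta-\eta g|^2\le\Big(1-\frac{2\eta}{\beta}\Big)|\Delta|^2+\frac{\beta\eta}{2}R^2+\eta^2G^2 .
\]
The claim follows from $\beta/(t+2)\le\eta\le3\beta/(t+2)$. \qed

\end{document}
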